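# Preconditioning indefinite Newton equations with inexact products: a memory threshold and near-optimal costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m$ symmetric linear systems, such as those of a Newton–Krylov method. The matrices have spectrum in $[-\kappa,-1]\cup[1,\kappa]$, with $\kappa$ large, and at most $p$ negative eigenvalues. Each system must be solved to relative residual $e^{-t}$, $t\ge1$, by means of matrix–vector products with worst-case error $u>0$. The error is polynomially small in $\kappa+p$ and well below the tolerance; all other operations are exact. We show that the cost has a threshold in the number of stored vectors. First, any method that forms its vectors by linear combinations and products, and stores at most $cp/(\log^2\kappa\,\log(\kappa/u))$ of them, needs $\Omega(mt\kappa)$ products, the cost of the normal equations. Then, we construct a by-product preconditioner that stores $4p+O(1)$ vectors and needs $O(mt\sqrt{\kappa\theta}\log(\kappa+p))$ products. Here $\theta$ is an explicit function of $\kappa,p,m,t$ and of a known bound on the variation of the matrices, and products with earlier matrices are allowed. Finally, we prove that in large dimension this count is optimal up to the logarithm, even among randomized algorithms with exact products and unlimited storage.

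**Keywords** Newton–Krylov methods · Indefinite linear systems · Limited memory preconditioners · Inexact products · Lower bounds

## 1 Introduction

This paper studies how much a matrix-free preconditioner can save on indefinite Newton equations, and how many vectors it must store to do so. We measure cost by the number of matrix–vector products, since these dominate the inner iterations of a Newton–Krylov method.

Fasano and Roma [7] build a preconditioner from the first $h$ conjugate directions generated on the current system. They prove that $h-2$ eigenvalues of the preconditioned matrix equal $\pm1$. They also compare it numerically with a preconditioner inherited from the previous outer iteration [15]; related constructions are in [11, 12]. Their work raises three questions.

1. Can a preconditioner built from the current system provably reduce the number of inner iterations?
2. How large must $h$ be?
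3. Is it better to rebuild the preconditioner or to carry it over?

In exact arithmetic the first answer is negative, because the iterates stay in the Krylov subspace over which MINRES is optimal. However, Hessian–vector products are rounded, or come from finite differences. We show that a small worst-case error in the products changes the answer, and that the right memory is the number $p$ of negative eigenvalues, up to logarithmic factors.

For example, fix the tolerance and let the error be $(\kappa+p)^{-12}$. Suppose that $p\le\kappa$, that consecutive matrices differ by $O(1)$ in norm, and that there are at least $\sqrt p$ systems. The worst-case number of products per system is then as follows, up to a logarithmic factor.

| Storage | Products per system |
|---|---|
| at most $cp/\log^3\kappa$ vectors, formed by linear combinations and products | $\kappa$ |
| $4p+O(1)$ or more vectors, discarded after each system | $p^{1/2}\sqrt\kappa$ |
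| $4p+O(1)$ or more vectors, carried over | $p^{1/4}\sqrt\kappa$ |

The closest earlier results are of two kinds. With exact products, the worst-case cost of one system is $\Theta(\kappa t)$ for symmetric matrices and $\Theta(\sqrt\kappa\,t)$ for positive definite ones [5, 17]. The paper [3] interpolates between these orders through the angular gap of a complex spectrum. These bounds do not involve storage.

With inexact products, Greenbaum [14] showed that the perturbed Lanczos process behaves like the exact one on a larger matrix, whose eigenvalues lie in tiny intervals; see [19] for recent extensions. Musco, Musco and Sidford [16] showed that residual polynomials may need degree $\Omega(\kappa^{1/5})$ to be small on such intervals, already for a few geometrically spaced positive eigenvalues. They stress that this is not a lower bound for algorithms. We borrow the tiny intervals and the geometric spacing. Our lower bound holds for every method with few vectors, in the sense of Definition 2.1, and has the full order $\kappa$.

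Our algorithm also uses known ideas: absolute value preconditioning [8, 20], the inexact Chebyshev iteration [9], and deflation with Chebyshev filters [10]. The balance between the age of a frozen Hessian and the inner work follows [1, 6], and the treatment of outliers separately from an interval goes back to [2].

Section 2 states the results. Sections 3 and 4 construct and analyze the preconditioner. Sections 5 and 6 prove the lower bounds, and Sect. 7 treats a Truncated Newton method. A section of conclusions and an Appendix follow.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathrm i$ is the imaginary unit. $T_k$ and $U_k$ are the Chebyshev polynomials of the first and second kind. $\mathcal R_N$ is the set of real polynomials $R$ of degree at most $N$ with $R(0)=1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout, $\kappa$ exceeds a large absolute constant.

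## 2 Sequences of indefinite systems and the main results

For $j=1,\dots,m$ a solver must return $x_j$ such that

$$\|b_j-A_jx_j\|\le\eta\|b_j\|,\qquad \eta=e^{-t},\quad t\ge1. \tag{2.1}$$

**Assumption 2.1** *The matrices $A_j\in\mathbb R^{n\times n}$ are symmetric, and*

(a) *their eigenvalues lie in $[-\kappa,-1]\cup[1,\kappa]$;*

(b) *each has at most $p\ge1$ negative eigenvalues, counted with multiplicity;*

(c) *$\|A_{j+1}-A_j\|\le\delta_j$, where $\sum_j\delta_j\le V$.*

*The solver knows $\kappa,p,m,V,t$. It receives $b_{j+1}$ and $\delta_j$ after returning $x_j$, and $b_{j+1}$ may depend on its earlier answers. While solving system $j$ it may request a product with any $A_i$, $i\le j$. It then receives a vector $[A_iv]$ with*

$$\|[A_iv]-A_iv\|\le u\|v\|. \tag{2.2}$$

**Definition 2.1** An *$h$-vector method* has $h\ge1$ registers in $\mathbb R^n$, initially zero, which persist from one system to the next. Each operation overwrites one register with either

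- a linear combination of the registers and the current right-hand side, or
- a product $[A_iv]$, where $v$ is a register.

The answer $x_j$ is the content of a register. Linear combinations and inner products are exact. Scalar storage and computation are unrestricted.

CG, MINRES and their restarted or deflated versions are of this type. So is the preconditioned scheme of [7], with $h+O(1)$ registers. We set

$$K=\kappa+p,\qquad \theta=\min\Big\{\kappa,\ 1+\frac pt,\ 1+\frac p{mt}+\sqrt{\frac{pV}{mt}}\Big\}. \tag{2.3}$$

**Theorem 2.1** *Let $0<u\le\eta/4$ and*

$$p\ge C\,h\log^2\kappa\,\log(\kappa/u). \tag{2.4}$$

*There is a matrix $A$ of order $O(mt\kappa+p)$, satisfying* (a) *and* (b), *with the following property. Let $A_1=\dots=A_m=A$. For any $h$-vector method, the right-hand sides and the errors in* (2.2) *can be chosen so that meeting* (2.1) *for all $j$ takes at least $c\,mt\kappa$ products.*

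**Theorem 2.2** *Let Assumption 2.1 hold with $u\le\min\{\eta/8,K^{-12}\}$. Algorithm Prec of Sect. 4 is a deterministic $(4p+O(1))$-vector method. Whatever the errors in* (2.2), *it meets* (2.1) *for all $j$ with at most*

$$C\,mt\sqrt{\kappa\theta}\,\log K$$

*products.*

**Theorem 2.3** *Let $u=0$. Consider any randomized algorithm, with unrestricted storage and operations, that makes at most $Q$ products. Suppose that, for every $n$ and every instance of Assumption 2.1, it meets* (2.1) *for all $j$ with probability at least $1/2$. Then $Q\ge c\,mt\sqrt{\kappa\theta}$.*

**Remark 2.1** The table in Sect. 1 follows from these theorems. Its second row is the case $m=1$, applied to each system, and in its third row $\theta$ has order $\sqrt p$. The upper bound in its first row is Theorem 2.2 with $\theta$ replaced by $\kappa$, in which case the proof shows that $O(1)$ vectors are stored.

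For a single system, take $u=K^{-12}$, a fixed $t$, and $p$ of order $h\log^3\kappa$ with $h\le\kappa$. Then $h$ vectors require $\Omega(\kappa)$ products, whereas $O(h\log^3\kappa)$ vectors require only $O(\sqrt{h\kappa}\log^{5/2}\kappa)$.

**Remark 2.2** For a single system the threshold is due entirely to the errors. If $u=0$ and $m=1$, an $h$-vector method that makes $Q$ products returns a vector in $\mathrm{span}\{b_1,\dots,A_1^Qb_1\}$. MINRES matches it in $Q+1$ steps with $O(1)$ vectors.

## 3 Computing a preconditioner via the Chebyshev iteration

We use the Chebyshev iteration twice, so we first record its behavior under errors. Let $H$ be Hermitian, $\beta-\alpha\ge2$ and $\sigma\in\mathbb C\setminus[\alpha,\beta]$. Define the affine map $\ell$ and the number $\rho>1$ by

$$\ell(x)=\frac{2x-\alpha-\beta}{\beta-\alpha},\qquad \rho+\rho^{-1}=|\ell(\sigma)-1|+|\ell(\sigma)+1|.$$

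Given $v_0$, set $v_{-1}=y_{-1}=y_0=0$, $\gamma_0=1$ and $\gamma_l=2$ for $l\ge1$. For $l=0,\dots,d-1$ compute

$$v_{l+1}=\gamma_l\,\ell(H)v_l-v_{l-1}+e_l,\qquad y_{l+1}=\gamma_l\Big(\ell(\sigma)y_l-\frac{2v_l}{\beta-\alpha}\Big)-y_{l-1}, \tag{3.1}$$

where $e_l$ comes from the error in the product $Hv_l$. The output is $y=y_d/T_d(\ell(\sigma))$.

**Lemma 3.1** *Let $P$ be the spectral projector of $H$ for $[\alpha,\beta]$.*

(a) *If the first $l\le d$ products have error at most $\varepsilon$, then $\|Pv_l\|\le\|v_0\|+2d^2\varepsilon$.*

(b) *If all $d$ products have error at most $\varepsilon$ and $\rho^d\ge2$, then*

$$\|v_0-(H-\sigma I)y\|\le4\rho^{-d}\|v_d\|+8d^2\varepsilon.$$

*Proof* We have $\|e_i\|\le2\varepsilon$ and

$$v_l=T_l(\ell(H))v_0+\sum_{i<l}U_{l-1-i}(\ell(H))e_i.$$

Since $|T_l|\le1$ and $|U_i|\le i+1$ on $[-1,1]$, item (a) follows.

For (b), put $f_l=v_l+(H-\sigma I)y_l-T_l(\ell(\sigma))v_0$. Then $f_0=0$, $f_1=e_0$ and $f_{l+1}=2\ell(\sigma)f_l-f_{l-1}+e_l$. Hence $f_d=\sum_{i<d}U_{d-1-i}(\ell(\sigma))e_i$. The residual equals $(v_d-f_d)/T_d(\ell(\sigma))$. It remains to use $|U_i(\ell(\sigma))|\le(i+1)\rho^i$ and $|T_d(\ell(\sigma))|\ge\rho^d/4$. □

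For $[\alpha,\beta]=[-\theta,\kappa]$ and $\sigma=\mathrm i\theta$, with any $1\le\theta\le\kappa$, we have

$$\rho+\rho^{-1}=\frac{2(|\kappa-\mathrm i\theta|+\sqrt2\,\theta)}{\kappa+\theta}\in\Big[2+\frac{2\theta}{5\kappa},\ 2+\frac{3\theta}\kappa\Big].$$

Therefore

$$\tfrac12\sqrt{\theta/\kappa}\le\log\rho\le2\sqrt{\theta/\kappa}. \tag{3.2}$$

Now fix a matrix $\bar A$ satisfying (a) and (b) of Assumption 2.1, and put $B=\bar A-\mathrm i\theta I$. Then $\|B\|\le2\kappa$ and $\|B^{-1}\|\le1$. A complex vector is stored as two real ones, so that a product $[Bv]$ costs two real products and has error at most $u\|v\|$.

We solve systems with $B$ by running (3.1) as if there were no eigenvalues below $-\theta$. If the iterates blow up, they reveal a direction of negative curvature, which is then deflated.

The memory consists of two matrices $Z,W\in\mathbb C^{n\times k}$, initially empty and kept between calls. The columns of $W$ are orthonormal. We write $\Pi=I-WW^*$, and let $H$ be the restriction of $\Pi\bar A$ to the range of $\Pi$.

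**Algorithm Shift** (input: a unit vector $v$; other inputs are rescaled)

***Step 1:*** Run (3.1) with $v_0=\Pi v$, $[\alpha,\beta]=[-\theta,\kappa]$, $\sigma=\mathrm i\theta$ and $d=\lceil20\sqrt{\kappa/\theta}\log K\rceil$. Compute $Hv_l$ as $\Pi[\bar Av_l]$. As soon as $\|v_l\|>K^4$, interrupt the run, set $z=v_l/\|v_l\|$ and go to Step 3.

***Step 2:*** Return $x=y+ZW^*(v-[By])$.

***Step 3:*** Perform the following update twice:

$$q=[Bz],\qquad \nu=\|\Pi q\|,\qquad w=\Pi q/\nu,\qquad z\leftarrow(z-ZW^*q)/\nu.$$

Append $z$ to $Z$ and $w$ to $W$, and go to Step 1.

**Proposition 3.1** *Let $u\le K^{-12}$. Over any number of calls, Step 3 is executed at most $p$ times, and never if $\theta=\kappa$. Every call returns $x$ with $\|v-Bx\|\le K^{-5}$.*

*Proof* We prove by induction on the number $k$ of columns that $k\le p$, $W^*W=I$, and

(i) each column of $E=BZ-W$ has norm at most $8u$, so that $\|E\|\le8u\sqrt p$;

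(ii) $H$ has at most $p-k$ eigenvalues below $-k/p$.

These statements hold for $k=0$. Let $\mathcal N$ be the spectral subspace of $H$ for the eigenvalues below $-\theta$. In Step 1 we have $d\le K$, and every product has error at most $uK^4\le K^{-8}$.

Suppose that the run is interrupted. By Lemma 3.1(a), the component of $v_l$ orthogonal to $\mathcal N$ has norm at most $2$. Hence $\mathrm{dist}(z,\mathcal N)\le2K^{-4}$. In particular $\mathcal N\ne\{0\}$, which implies $\theta<\kappa$ and, by (ii), $k<p$.

Each pass of Step 3 maps $z$ to a pair $(z^+,w)$, where $w$ is a unit vector orthogonal to $W$ and

$$Bz^+-w=\big(Bz-q-EW^*q\big)/\nu. \tag{3.3}$$

In the first pass, $\Pi q$ is within $u$ of $(H-\mathrm i\theta I)z$. Thus $\nu\ge\theta-u\ge1/2$. Since $\mathcal N$ is invariant under $H$, the resulting pair $(z',w')$ satisfies

$$\mathrm{dist}(w',\mathcal N)\le9K^{-3},\qquad \|Bz'-w'\|\le2(u+24\kappa\sqrt p\,u)\le K^{-10}.$$

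In particular $\|z'\|\le2$.

In the second pass, $\|q-w'\|\le2K^{-10}$. Hence $\|W^*q\|\le2K^{-10}$, $\nu\ge1/2$ and $\|w-w'\|\le4K^{-10}$. By (3.3), the new column of $E$ has norm at most $2(2u+16\sqrt pK^{-10}u)\le8u$. This proves (i). Moreover, $\mathrm{dist}(w,\mathcal N)\le\gamma:=10K^{-3}$.

To prove (ii), let $\mathcal P$ be the spectral subspace of $H$ for the eigenvalues at least $-k/p$. It is orthogonal to $\mathcal N$ and has codimension at most $p-k$ in the range of $\Pi$. For a unit vector $x\in\mathcal P$ we have $|w^*x|\le\gamma$. So $x'=x-(w^*x)w$ is nonzero, and

$$\frac{x'^*\bar Ax'}{\|x'\|^2}\ge-\frac{k/p+3\kappa\gamma}{1-\gamma^2}\ge-\frac kp-4\kappa\gamma\ge-\frac{k+1}p.$$

The image of $\mathcal P$ under $x\mapsto x'$ has codimension at most $p-k-1$ in the range of the new $\Pi$. The Courant–Fischer theorem gives (ii) for $k+1$.

Finally, suppose that the run is completed. By (3.2), $\rho^d\ge K^{10}$. Lemma 3.1(b) gives $\|\Pi(v-By)\|\le12K^{-6}$, and hence $\|y\|\le2$. Since

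$$v-Bx=\Pi(v-By)+WW^*([By]-By)-EW^*(v-[By]),$$

we obtain $\|v-Bx\|\le12K^{-6}+2u+48\kappa\sqrt p\,u\le K^{-5}$. □

## 4 Computational cost of preconditioning

Our preconditioner is the inverse of

$$M=\bar A^2+\theta^2I,$$

which is the square of a regularized absolute value of $\bar A$. For real $v$ we have $M^{-1}v=\theta^{-1}\,\mathrm{Im}(B^{-1}v)$. Thus one call to Algorithm Shift computes $M^{-1}v$ with error at most $K^{-5}\|v\|$.

**Proposition 4.1** *If $\|A_j-\bar A\|\le\theta$, the spectrum of $F=A_jM^{-1}A_j$ lies in $[1/(9\theta^2),4]$.*

*Proof* We have $F=GG^*$ with $G=A_jB^{-1}$. Now

$$\|G\|\le\|\bar AB^{-1}\|+\theta\|B^{-1}\|\le2,\qquad \|G^{-1}\|=\|I+(\bar A-A_j-\mathrm i\theta I)A_j^{-1}\|\le3\theta.\qquad\square$$

**Algorithm Prec** (for system $j$)

***Step 1:*** If $j=1$, or if the sum of the $\delta_i$ received since $\bar A$ was last chosen exceeds $\theta$, set $\bar A=A_j$ and empty $Z$ and $W$. Set $x=0$.

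***Step 2:*** Repeat the following sweep $\lceil t\rceil$ times, then return $x_j=x$.

- Set $r=b_j-[A_jx]$.
- Run (3.1) on $F$, with $v_0=r$, $[\alpha,\beta]=[1/(9\theta^2),4]$, $\sigma=0$ and $d=\lceil15\theta\rceil$, obtaining $y$.
- Compute $s=M^{-1}[A_jy]$ and set $x\leftarrow x+s$.

Every application of $M^{-1}$ is performed by Algorithm Shift. An enlargement of $Z$ and $W$ does not change $M$, so it never forces a restart of the sweep.

*Proof of Theorem 2.2* Step 1 ensures that $\|A_j-\bar A\|\le\theta$. By Proposition 3.1, for a unit vector $v$ the computed $M^{-1}A_jv$ has error at most $3K^{-4}$. The computed $Fv$ has error at most $4K^{-3}$.

Consider one sweep, scaled so that $\|r\|=1$. Here $d\le16K$ and $\log\rho\ge1/(3\theta)$, so that $\rho^d\ge e^5$. By Proposition 4.1, Lemma 3.1(a) and induction, $\|v_l\|\le2$ for all $l$, and we may take $\varepsilon=8K^{-3}$. Lemma 3.1(b) gives

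$$\|r-Fy\|\le8e^{-5}+C/K.$$

Hence $\|y\|\le18\theta^2$, and the error in $s$ changes $A_js$ by at most $54/K$. Therefore $\|r-A_js\|\le\|r\|/8$.

Let $r^*=b_j-A_jx$ be the true residual. While $\|r^*\|\le\|b_j\|$, we have $\|x\|\le2\|b_j\|$ and $\|r-r^*\|\le2u\|b_j\|$. A sweep thus produces a true residual of norm at most $\|r^*\|/8+3u\|b_j\|$. After $\lceil t\rceil$ sweeps the relative residual is at most $8^{-\lceil t\rceil}+4u\le\eta$.

It remains to count products. Algorithm Shift is called $O(mt\theta)$ times, and each call contains one completed run. The matrix $\bar A$ is chosen at most $\min\{m,1+V/\theta\}$ times. By Proposition 3.1, the number of interrupted runs is zero if $\theta=\kappa$, and otherwise at most

$$p\min\{m,\,1+V/\theta\}\le2mt\theta.$$

The last inequality follows from (2.3), according to whether the second or the third term attains the minimum. Each run costs $O(\sqrt{\kappa/\theta}\log K)$ products, which gives the stated total. The matrices $Z$ and $W$ occupy at most $4p$ real registers, and everything else occupies $O(1)$. □

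## 5 On the storage needed in the indefinite case

We recall the classical construction of a worst-case right-hand side [13]. Let $S\subset\mathbb R\setminus\{0\}$ be compact, with at least $N+1$ points. Put

$$\Phi_N(S)=\max\{P(0):\ P\text{ real},\ \deg P\le N,\ \max_S|P|\le1\}.$$

By the alternation theorem, there are a maximizer $P$ and nodes $\xi_0<\dots<\xi_N$ in $S$ such that $P(\xi_i)=\operatorname{sign}L_i(0)$. Here the $L_i$ are the Lagrange polynomials of the nodes. Thus $\Phi_N(S)=\sum_i|L_i(0)|$.

Let $\hat A=\mathrm{diag}(\xi_i)$, and let $\hat b$ be the unit vector with entries $\hat b^{(i)}=(|L_i(0)|/\Phi_N(S))^{1/2}$. Since $1=\sum_iL_i(0)R(\xi_i)$ for $R\in\mathcal R_N$, we obtain

$$\|R(\hat A)\hat b\|\ge\sum_i(\hat b^{(i)})^2|R(\xi_i)|\ge1/\Phi_N(S)\qquad\text{for all }R\in\mathcal R_N. \tag{5.1}$$

We call $(\hat A,\hat b)$ the *hard pair* of $S$ and $N$.

The next result says that a few tiny intervals are as hard for polynomials as the whole of $[-\kappa,-1]$.

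**Proposition 5.1** *Let $0<u\le1$. There are $q\le C\log^2\kappa\,\log(\kappa/u)$ disjoint closed intervals $I_1,\dots,I_q\subset[-\kappa,-1]$, each of length at most $u$, such that $S=[1,\kappa]\cup I_1\cup\dots\cup I_q$ satisfies*

$$\Phi_N(S)\le e^{CN/\kappa}\qquad\text{for all }N.$$

*Proof* See the Appendix. □

We now show that, for a method with few registers, one multiple eigenvalue can imitate a whole interval.

*Proof of Theorem 2.1* Take $S$ from Proposition 5.1. Choose $N=\lfloor c_0mt\kappa\rfloor$, with $c_0$ so small that $\Phi_N(S)<e^{mt/2}$. Let $(\hat A,\hat b)$ be the hard pair.

Write $\mathbb R^{N+1}=\mathcal E_0\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_q$. Here $\mathcal E_0$ is the spectral subspace of $\hat A$ for $[1,\kappa]$, and $\mathcal E_i$ is the one for $I_i$. Choose $\lambda_i\in I_i$ and define $A$ on $\mathcal E_0\oplus\mathcal F_1\oplus\dots\oplus\mathcal F_q$, with $\mathcal F_i=\mathbb R^{h+2}$, by

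$$A=\hat A\ \text{ on }\mathcal E_0,\qquad A=\lambda_i\,\mathrm{Id}\ \text{ on }\mathcal F_i.$$

By (2.4), $A$ has $q(h+2)\le p$ negative eigenvalues.

To each register $v$, and to the current right-hand side, we attach a *twin* $\hat v\in\mathbb R^{N+1}$. Let $\mathcal X_i\subset\mathcal E_i$ be the span of the $\mathcal E_i$-components of the current twins, so that $\dim\mathcal X_i\le h+1$. We maintain a linear isometry $J$ on $\mathcal E_0\oplus\mathcal X_1\oplus\dots\oplus\mathcal X_q$ with three properties:

- it is the identity on $\mathcal E_0$;
- it maps $\mathcal X_i$ into $\mathcal F_i$;
- it maps every twin to its vector.

Initially the twins of the registers are zero. We put $\hat b_1=\hat b$, choose any such $J$, and set $b_1=J\hat b_1$.

When the method forms a linear combination, we form the same combination of the twins. When it requests a product with $v$, we enlarge each $\mathcal X_i$ by the $\mathcal E_i$-component of $\hat A\hat v$. The dimension remains at most $h+2$, so $J$ extends isometrically. We answer

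$$[Av]=J\hat A\hat v,$$

with twin $\hat A\hat v$. If $\hat v_i$ denotes the $\mathcal E_i$-component of $\hat v$, then

$$\|[Av]-Av\|^2=\sum_{i=1}^q\|(\hat A-\lambda_iI)\hat v_i\|^2\le u^2\|v\|^2.$$

So the answer is admissible. After a register is overwritten, we restrict $J$ to the new spaces $\mathcal X_i$.

When the method returns $x_j$, we form $[Ax_j]$ in the same way and set

$$b_{j+1}=b_j-[Ax_j],\qquad \hat b_{j+1}=\hat b_j-\hat A\hat x_j.$$

We do this for $j=m$ as well. If (2.1) holds, then $\|x_j\|\le2\|b_j\|$, and

$$\|b_{j+1}\|\le(\eta+2u)\|b_j\|\le e^{-t/2}\|b_j\|.$$

Suppose that the method solves all the systems with $Q$ products. Then $\|\hat b_{m+1}\|=\|b_{m+1}\|\le e^{-mt/2}$. On the other hand, every twin is a polynomial in $\hat A$ applied to $\hat b$, and each product raises the largest degree by at most one. Hence $\hat b_{m+1}=R(\hat A)\hat b$ with $R\in\mathcal R_{Q+m}$. By (5.1), $Q+m>N$, so that $Q\ge c\,mt\kappa$. □

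**Remark 5.1** The proof never uses how the coefficients of the linear combinations are chosen. They may be random, or computed with full knowledge of $A$.

## 6 A lower bound for alternative preconditioning techniques

We now allow exact products and unlimited storage. We first need hard pairs with few negative eigenvalues.

**Lemma 6.1** *Let $2\le a\le\kappa'$ and $S=[-a,-1]\cup[1,\kappa']$. Then*

$$\Phi_N(S)\le e^{4\pi N/\sqrt{\kappa'a}},$$

*and the matrix $\hat A$ of the hard pair has at most $1+CN\sqrt{a/\kappa'}$ negative eigenvalues.*

*Proof* Let $g$ be the Green function of the complement of $S$ with pole at infinity. By the classical formula [21], there is $s_0\in(-1,1)$ such that, for $x\in[-1,1]$,

$$g(x)=\Big|\int_{-1}^x\frac{(s-s_0)\,ds}{\sqrt{(1-s^2)(s+a)(\kappa'-s)}}\Big|\le\frac{4\pi}{\sqrt{\kappa'a}}.$$

Let $P$ be the maximizer in Sect. 5. The Bernstein–Walsh inequality $|P(z)|\le e^{Ng(z)}\max_S|P|$ (see [18]) gives $|P|\le e^{4\pi N/\sqrt{\kappa'a}}$ on $[-a,\kappa']$. This proves the first claim. The same inequality for the interval $[-a,\kappa']$, together with (3.2), gives

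$$|P(\mathrm ia)|\le e^{CN\sqrt{a/\kappa'}}.$$

The polynomial $P$ changes sign between consecutive nodes on the same side of the origin. It therefore has at least $N-1$ real zeros, and so all its zeros are real. If $k$ nodes are negative, at least $k-1$ zeros lie in $[-a,-1]$. Writing $P$ as a product over its zeros and using $P(0)\ge1$, we get $|P(\mathrm ia)|\ge2^{(k-1)/2}$. This proves the second claim. □

The next lemma is a variant of the Krylov simulation argument of [4, 5]. It allows products to be made before the right-hand side is known.

**Lemma 6.2** *Let $\hat A$ be symmetric, $\hat b$ a unit vector, $Q\ge1$ and $\zeta>0$. There is a diagonal matrix $G$, with diagonal entries in $[1,2]$, such that the following holds. Let $Y$ be a Haar distributed orthogonal matrix, $A=Y(\hat A\oplus G)Y^T$ and $b=Y(\hat b,0)$. Suppose that an algorithm makes at most $Q$ exact products with $A$, of which $k$ come after it receives $b$, and returns $x$. Then, with probability at least $1-\zeta$,*

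$$\|b-Ax\|\ge\tfrac12\min_{R\in\mathcal R_{k+1}}\|R(\hat A)\hat b\|.$$

*Proof* Let $G_0$ be diagonal of order $Q+2$, with distinct diagonal entries in $[1,2]$. Put $G=G_0\otimes I_\mu$ and $D=\hat A\oplus G$. Let $z_0,\dots,z_Q$ be independent standard Gaussian vectors, and set

$$\mathcal Z=\mathrm{span}\{D^lz_i:\ 0\le l\le Q+1,\ 0\le i\le Q\}.$$

Split vectors as $z=(z',z'')$ according to the two blocks of $D$. The first parts of the generators of $\mathcal Z$ have a law independent of $\mu$. The Gram matrix of their second parts, divided by $\mu$, converges in probability as $\mu\to\infty$. The limit is block diagonal, with positive definite blocks $(\operatorname{tr}G_0^{l+l'})_{l,l'}$. Hence, for large $\mu$, with probability at least $1-\zeta$,

$$\|z'\|\le\|z''\|\qquad\text{for all }z\in\mathcal Z. \tag{6.1}$$

We sample $Y$ during the run. At each moment $Y$ has been revealed on a subspace $\mathcal V$, and is conditionally uniform among the orthogonal extensions.

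For a query $v$, we first reveal $Y^Tv$. The component of $v$ orthogonal to $Y\mathcal V$, if nonzero, is sent to a uniform direction in $\mathcal V^\perp$. We generate this direction by projecting the next unused $z_i$. Then we reveal the image under $Y$ of $DY^Tv$, which is the answer. Delivering $b$ reveals $Y$ on $(\hat b,0)$. At the end we reveal $Y^Tx$ as for a query.

By induction, $Y^Tx$ is a combination of the vectors $D^l(\hat b,0)$ with $l\le k$ and $D^lz_i$ with $l\le Q$. Thus

$$Y^T(b-Ax)=(R(\hat A)\hat b,0)+z,\qquad R\in\mathcal R_{k+1},\quad z\in\mathcal Z.$$

By (6.1), $\|R(\hat A)\hat b\|\le\|R(\hat A)\hat b+z'\|+\|z''\|\le2\|b-Ax\|$. □

*Proof of Theorem 2.3* Let $C_1$ be a large constant. We distinguish two cases.

- If $\theta\le C_1$, set $a=1$, $r=1$ and $S=[1,\kappa]$. Then $\Phi_N(S)=T_N\big(\frac{\kappa+1}{\kappa-1}\big)\le e^{3N/\sqrt\kappa}$.
- If $\theta>C_1$, set $a=2\theta/C_1$, $r=\min\{m,1+\lfloor V/(2a)\rfloor\}$ and $S=[-a,-1]\cup[1,\kappa/2]$.

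In both cases put $s=\lfloor m/r\rfloor$ and $N=\lfloor c_0st\sqrt{\kappa a}\rfloor$. By Lemma 6.1, $c_0$ can be chosen so that $\Phi_N(S)\le e^{st/4}$. Let $(\hat A,\hat b)$ be the hard pair.

We check that $\hat A$ has at most $p$ negative eigenvalues. Only the second case matters, and there the number is at most $1+Csta$. By (2.3),

$$\theta\le2p/t,\qquad \theta\le4\max\big\{p/(mt),\sqrt{pV/(mt)}\big\}.$$

If $r=m$, then $sta\le4p/C_1$. If $\theta\le4p/(mt)$, then $sta\le8p/C_1$. Otherwise $r\ge V/(2a)$ and $\theta^2\le16pV/(mt)$, so that $sta\le2mta^2/V\le128p/C_1^2$. Since $p\ge t\theta/2\ge2$, the claim holds for large $C_1$.

Take $r$ independent pairs $(A^{(i)},b^{(i)})$ from Lemma 6.2, with budget $Q+m$ and $\zeta=1/(4r)$. Divide the first $rs$ systems into $r$ stages of $s$ systems each. During stage $i$ the matrix is the direct sum of $A^{(i)}$ and of the blocks $A^{(i')}+(a+1)I$, $i'\ne i$. Any remaining systems keep the last matrix.

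The shifted blocks have spectrum in $[1,\kappa]$, and the total variation is $(r-1)(a+1)\le V$. Hence Assumption 2.1 holds.

The first right-hand side of stage $i$ is $b^{(i)}$, placed in block $i$. Each later one in that stage is the residual of the preceding system. If all the systems are solved, the sum $x$ of the answers in stage $i$ has residual at most $e^{-st}$ for the first right-hand side. The same holds for the part of $x$ in block $i$.

A product with any $A_j$ can be simulated with one product with $A^{(i)}$, and so can each residual. Let $Q_i$ be the number of products made by the algorithm in stage $i$. With probability at least $1/4$, the algorithm succeeds and the conclusion of Lemma 6.2 holds for all $i$, with $k\le Q_i+s-1$.

Since $e^{-st}<\frac12e^{-st/4}$, inequality (5.1) then forces $Q_i+s>N$ for every $i$. As $rs\ge m/2$ and $\kappa$ is large,

$$Q\ge r(N-s)\ge c\,mt\sqrt{\kappa a}\ge c\,mt\sqrt{\kappa\theta}.\qquad\square$$

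## 7 Preconditioned Truncated Newton methods

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz Hessian that satisfies (a) and (b) of Assumption 2.1 at every point. We seek a stationary point of $f$, which is a saddle point when the Hessian is indefinite.

At the iterate $z_j$, write $g_j=\nabla f(z_j)$. Apply Algorithm Prec to $\nabla^2f(z_j)s_j=-g_j$ with $\eta=1/4$, and set

$$z_{j+1}=z_j+\alpha_js_j,\qquad \alpha_j=\min\Big\{1,\frac1{4L\|g_j\|}\Big\}.$$

**Corollary 7.1** *Let $0<\epsilon<\|g_1\|$, $u\le K^{-12}$ and*

$$m=\lceil8L\|g_1\|\rceil+\lceil\log_2(\|g_1\|/\epsilon)\rceil.$$

*With $V=m$ and $\delta_j=L\|z_{j+1}-z_j\|$, the method finds a point with $\|\nabla f\|\le\epsilon$ within $m$ outer iterations. It stores $4p+O(1)$ vectors and makes*

$$O\big((p^{1/4}m+\sqrt{pm})\sqrt\kappa\,\log K\big)$$

*Hessian–vector products.*

*Proof* We have $\|s_j\|\le\frac54\|g_j\|$, and therefore

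$$\|g_{j+1}\|\le\big(1-\tfrac34\alpha_j\big)\|g_j\|+\tfrac{25}{32}L\alpha_j^2\|g_j\|^2\le(1-\alpha_j/2)\|g_j\|.$$

Each step either halves $\|g_j\|$ or reduces it by at least $1/(8L)$. So $m$ steps suffice. Moreover, $\delta_j\le\frac52L(\|g_j\|-\|g_{j+1}\|)$, whence $\sum_j\delta_j\le m$. Now apply Theorem 2.2, with $\theta\le1+p/m+\sqrt p$. □

Products with $\bar A$ only require keeping one earlier iterate. With exact gradients, (2.2) can be met by finite differences.

## 8 Conclusions and future work

With worst-case errors in the products, a preconditioner built on the current system can reduce the cost of an indefinite Newton equation from $\kappa$ to about $\sqrt{p\kappa}$. Among the methods of Definition 2.1, this needs $p$ stored vectors up to logarithmic factors. Carrying the preconditioner along the sequence gives a further gain, which Theorems 2.2 and 2.3 determine up to one logarithm.

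The results have the following limits.

- They concern the solution of Newton's equation. They do not bound the cost of descent methods that modify or abandon it.
- Theorem 2.1 uses adversarial errors, and does not cover methods that inject other vectors, such as random sketches.
- Theorem 2.2 treats only the products as inexact. Its constants are not optimized, and we report no numerical tests.

It remains open to determine the cost when $h$ lies between the threshold (2.4) and $4p$, and to treat random errors.

## Appendix

*Proof of Proposition 5.1* For a compactly supported probability measure $\nu$ on $\mathbb R$ with density in $L^{3/2}$, put

$$\Psi_\nu(\lambda)=\int\log|1-\lambda/x|\,d\nu(x).$$

This function is continuous on $\mathbb C$ and harmonic off the support of $\nu$. It vanishes at $0$ and equals $\log|\lambda|+O(1)$ at infinity. We construct $S$ and such a measure $\nu$ on $S$ with

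$$\Psi_\nu\ge-C/\kappa\quad\text{on }S. \tag{A.1}$$

This suffices. Indeed, if $\deg P\le N$ and $\max_S|P|\le1$, then $\log|P|-N\Psi_\nu$ is subharmonic off $S$ and bounded above near infinity. The maximum principle gives $\log|P(0)|\le CN/\kappa$.

*Step 1: a measure with a margin on the negative axis.* For $2\le a\le\kappa$, let $\omega_a$ have density $1/(\pi\sqrt{(x+a)(\kappa-x)})$ on $[-a,\kappa]$. Then $\Psi_{\omega_a}$ is the Green function of that interval. It is nonnegative, and for $-\kappa\le\lambda<-a$,

$$\Psi_{\omega_a}(\lambda)=\operatorname{arccosh}\Big(1+\frac{2(|\lambda|-a)}{\kappa+a}\Big)\ge\sqrt{\frac{|\lambda|-a}\kappa}.$$

Define the probability measure

$$\nu_0=\frac1{\Omega}\int_2^\kappa\Big(\frac1\kappa+\frac1{\sqrt{a\kappa}\,\log\kappa}\Big)\omega_a\,da,$$

where the normalizing constant $\Omega$ lies in $[1/2,2]$. For $-\kappa\le x\le1$ we have $\kappa-x\ge\kappa/2$. Integrating over $\max\{2,-x\}\le a\le\kappa$, we also have

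$$\int\frac{da}{\sqrt{a+x}}\le3\sqrt\kappa,\qquad\int\frac{da}{\sqrt{a(a+x)}}\le\log(4\kappa).$$

Hence the density of $\nu_0$ is at most $C/\kappa$ on $[-\kappa,1]$.

Clearly $\Psi_{\nu_0}\ge0$. For $\lambda\in[-\kappa,-8]$, the values $a\in[2,|\lambda|/2]$ alone contribute at least $|\lambda|/(8\kappa\log\kappa)$. Thus

$$\Psi_{\nu_0}(\lambda)\ge\frac{|\lambda|-8}{8\kappa\log\kappa}\qquad\text{for }-\kappa\le\lambda\le0. \tag{A.2}$$

*Step 2: opening the gap.* Remove the mass $\mu_0=\nu_0((-1,1))\le C/\kappa$ and spread it uniformly on $[1,2]$. For real $\lambda$, the removed part contributed at most

$$\mu_0\log(1+|\lambda|)+\int_{-1}^1\log(1/|x|)\,d\nu_0\le\mu_0\log(1+|\lambda|)+C/\kappa.$$

The added part contributes at least $\mu_0(\log(1+|\lambda|)-C)$. So $\Psi$ decreases by at most $C/\kappa$ on $\mathbb R$.

*Step 3: contracting the negative part.* For a large constant $C_2$, set

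$$q=\lceil C_2\log^2\kappa\,\log(\kappa/u)\rceil,\qquad \tau=\kappa^{1/q}-1,\qquad \vartheta=u/\kappa^2.$$

Then $(\log\kappa)/q\le\tau\le2(\log\kappa)/q\le1$. Divide $[-\kappa,-1]$ into the cells $J_i=[-\kappa^{i/q},-\kappa^{(i-1)/q}]$. Let $\bar y_i$ be the mean of $1/x$ over $J_i$ with respect to $\nu_0$. Transport the mass of $J_i$ by the map $x\mapsto x'$ defined by

$$\frac1{x'}=(1-\vartheta)\bar y_i+\frac\vartheta x.$$

The image $I_i$ is a closed interval in the interior of $J_i$, of length at most $\kappa^2\vartheta=u$. Let $\nu$ be the resulting measure on $S$, and fix $\lambda\in S$.

If $\lambda\notin J_i$, the function $y\mapsto\log|1-\lambda y|$ is concave on the range of $1/x$, $x\in J_i$. By concavity and Jensen's inequality, the transport does not decrease the contribution of $J_i$ to $\Psi(\lambda)$. This proves (A.1) on $[1,\kappa]$.

If $\lambda\in I_i$, only the cell $J_i$ remains to be considered. Its old contribution is nonpositive, because $|1-\lambda/x|\le\tau\le1$ there. Let $x_*\in J_i$ be the preimage of $\lambda$. For $x\in J_i$ we have $|x-x_*|\le\tau|\lambda|$ and

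$$|1-\lambda/x'|=\vartheta\,\frac{|\lambda|\,|x-x_*|}{|x|\,|x_*|}\ge\frac{\vartheta|x-x_*|}{4|\lambda|}.$$

By the density bound of Step 1, the new contribution is at least

$$-\frac C\kappa\int_{|x-x_*|\le\tau|\lambda|}\log\frac{4|\lambda|}{\vartheta|x-x_*|}\,dx=-\frac{2C\tau|\lambda|}\kappa\log\frac{4e}{\vartheta\tau}\ge-\frac{C(1+\log C_2)}{C_2}\cdot\frac{|\lambda|}{\kappa\log\kappa}.$$

For large $C_2$ this loss is at most $|\lambda|/(8\kappa\log\kappa)$. Together with (A.2) and Step 2, this gives (A.1) on $I_i$. □
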